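# Minimal Branching of Finite MDPs for Continuous-Time Stochastic Affine Systems: An Energy–Entropy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many successors per state–action pair a finite Markov decision process (MDP) needs in order to abstract a continuous-time stochastic system. We consider controllable affine systems with additive noise, prescribe the mean-square output error $\varepsilon^2$ at sampling instants, and bound the expected energy of the interface in each sampling period. We first determine the minimal number of successors, up to system-dependent constant factors in this number and in the energy. It is an explicit function of paired relative degrees of the input and the noise. For systems with a uniform relative degree, we then obtain the exact exchange rate between energy and successors. For networks of such systems with matched couplings and independent noises, a compositional construction with linear interfaces is optimal up to a constant factor. Finally, we show that linear interfaces can be far from optimal when relative degrees differ. For every $q\ge2$ and $\delta\in(0,1)$, we give a system with $q$ outputs and a logarithmic energy budget for which linear interfaces need $\varepsilon^{-q+\delta}$ successors as $\varepsilon\to0$, while $\varepsilon^{-1-\delta}$ suffice for a nonlinear one. The results are illustrated on room temperature networks.

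## 1. Introduction

**Motivations.** A finite MDP can stay close to a diffusion in two ways. It can follow the noise, which requires many successor states, or its interface can suppress the noise between sampling instants, which requires control effort. Nejati and Zamani [NZ20] take the second route to its extreme. Their abstraction of a stochastic affine system is a discrete-time integrator with a freely chosen noise term, and they conclude that this term is best set to zero [NZ20, Remark 5.6]. Every action then has one successor. At the other extreme, gridding a nondegenerate Gaussian transition in $q$ dimensions to precision $\varepsilon$ takes order $\varepsilon^{-q}$ successors.

The comparison in [NZ20] does not charge for the interface. This suggests a question: *if the interface may spend energy $E$ per sampling period, how random must the abstraction be?* The answer determines how sparse its transition matrix can be.

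**Related Literature.** Finite abstractions of continuous-time stochastic systems are constructed in [ZMM+14], and compositionally in [NZ20, NSZ21]. Couplings between concrete and abstract noise are used in [HSA17] and optimized in [vHH22]. Abstract actions that aim at target points appear in [BRA+23]. These works give constructions and error bounds, rather than lower bounds over all abstractions and interfaces.

Chen, Georgiou and Pavon [CGP16] show that a controllable system can be steered to any nondegenerate Gaussian law, even when input and noise use different channels. When the channels coincide, Föllmer's inequality bounds the relative entropy of the terminal law by half the energy [Föl85, Leh13]. Combined with Shannon's lower bound in rate–distortion theory, it gives the lower bound for our question when $G$ is a scalar multiple of $B$. We build on this argument, on small-time Gramian estimates as in [Sei88], and on coupling by change of measure [WZ13].

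Our nonlinear interface is inspired by Witsenhausen's counterexample [Wit68], in which quantization beats linear control by an unbounded factor [MS99]. Here, however, there is a single controller with full information.

**Contributions.** For controllable affine systems with additive noise, we prove three results.

1. Theorem 3.2 gives the minimal number of successors, up to constant factors in that number and in $E$. No relation between the input and noise channels is assumed. The lower bound covers every causal interface and coupling.
2. Under a uniform relative degree, Theorem 4.2 removes the constant factor in $E$. Theorem 4.3 attains this optimum compositionally for matched couplings and independent noises.
3. Theorem 5.1 shows that, without a uniform relative degree, linear interfaces can need a nearly $q$-dimensional grid where a nearly one-dimensional grid suffices at the same energy.

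**Recent Works.** The closest lower bounds on abstraction size that we know are those of Delimpaltadakis and Gleizer [DG25]. They use rate–distortion theory for autonomous deterministic systems, which have neither noise nor an interface. Rate–cost tradeoffs [KH19, ACK26] restrict the information that reaches the controller. Our controller sees the full state, and the restricted object is the finite model of the resulting output.

## 2. Notations and Model Classes

### 2.1. Notations

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. Throughout, $\varepsilon\in(0,1]$ and $L:=\log(1/\varepsilon)$. For a finite-valued random variable $Y$, its conditional entropy is $H(Y\mid\mathcal F):=-\mathbb E\log p(Y)$, where $p(y)=\mathbb P(Y=y\mid\mathcal F)$.

The letter $c$ denotes positive constants that may change from line to line. They may depend on the system, its initial state, the sampling time, and the radius of the target set introduced below. They never depend on $\varepsilon$ or $E$. We write $a\asymp b$ if $a/b$ stays bounded and bounded away from zero as $\varepsilon\to0$.

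### 2.2. Continuous-Time Stochastic Affine Systems

Fix a sampling time $\tau>0$ and consider
$$
\Sigma:\quad d\xi=(A\xi+B\nu+\mathbf b)\,dt+G\,d\mathbb W,\qquad \zeta=C\xi,\qquad \xi(0)=x_0,
$$
with $\xi(t)\in\mathbb R^n$ and $\zeta(t)\in\mathbb R^q$. Here $\mathbb W$ is a standard Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The input $\nu$ is progressively measurable, with no amplitude constraint. The following assumption is in force throughout.

**Assumption 2.1.** The pair $(A,B)$ is controllable and $C$ has rank $q$.

### 2.3. Finite Abstractions with an Energy Budget

A finite MDP $\widehat\Sigma=(\hat X,\hat x_0,\hat U,\hat T,\hat h)$ has nonempty finite state and action sets, an initial state, a transition kernel, and an output map $\hat h:\hat X\to\mathbb R^q$. Its *branching* is the largest support size of the laws $\hat T(\cdot\mid\hat x,\hat\nu)$. A policy selects the action $\hat\nu(k)$ as a function of the abstract history.

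**Definition 2.2.** The MDP $\widehat\Sigma$ is an *$(\varepsilon,E)$-abstraction* of $\Sigma$ if, for every policy, there are a filtered probability space as above, an input $\nu$ (the *interface*), and an $(\mathcal F_{k\tau})$-adapted sequence $\hat\xi(k)$ starting at $\hat x_0$, such that for all $k\ge0$:

1. the conditional law of $\hat\xi(k+1)$ given $\mathcal F_{k\tau}$ is $\hat T(\cdot\mid\hat\xi(k),\hat\nu(k))$;
2. $\mathbb E\|\zeta((k+1)\tau)-\hat h(\hat\xi(k+1))\|^2\le\varepsilon^2$;
3. $\mathbb E\int_{k\tau}^{(k+1)\tau}\|\nu(t)\|^2dt\le E$.

The least branching of an $(\varepsilon,E)$-abstraction is denoted by $N(\varepsilon,E)$.

An interface is *linear* if, on each period,
$$
\nu(t)=\nu^{\rm ff}(t)+\int_{k\tau}^tK_k(t,t')\,d\mathbb W_{t'},
$$
where $\nu^{\rm ff}$ is $\mathcal F_{k\tau}$-measurable and $K_k$ is deterministic. This includes affine state feedback with deterministic, possibly time-varying gains, and hence the interface of [NZ20]. The least branching attainable with linear interfaces is $N_{\rm lin}(\varepsilon,E)$. The abstract successor may still depend nonlinearly on the noise.

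**Definition 2.3.** Let $\mathcal A\subset\mathbb R^n$ be a nonempty finite set of targets, and let $\varsigma$ be a random vector in $\mathbb R^q$ with finite range $\mathcal Z$. The *target MDP* has states $\mathcal A\times\mathcal Z$, actions $\mathcal A$, and output $\hat h(a,z)=Ca+z$. Action $a$ leads to $(a,\varsigma)$, with a fresh copy of $\varsigma$ at each step.

All upper bounds below are attained by target MDPs, *for any prescribed $\mathcal A$*. Small branching therefore does not come from restricting the available motions. Taking a single target shows that $N(\varepsilon,E)$ is also the least number of states of an $(\varepsilon,E)$-abstraction.

**Remark 2.4.** Suppose a stochastic simulation function in the sense of [NZ20, Definition 3.3] has $\alpha(s)=\alpha_0s^2$ and vanishes at the initial states. In the notation of that paper, condition 2 then holds with $\varepsilon^2=\hat\psi/(\alpha_0(1-\kappa))$, so our lower bounds apply. Conversely, our constructions satisfy condition 2 conditionally on any current state. Under the constructed coupling, $\|Cx-\hat h(\hat x)\|^2$ is therefore a stochastic simulation function with $\psi=\varepsilon^2$.

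## 3. Minimal Branching for Controllable Affine Systems

Consider the two increasing chains of subspaces of $\mathbb R^q$
$$
\mathcal R_j=\operatorname{im}[CB,\dots,CA^{j-1}B],\qquad
\mathcal G_j=\operatorname{im}[CG,\dots,CA^{j-1}G].
$$
Any two chains in a finite-dimensional space admit a common adapted basis.

**Definition 3.1.** Choose a basis $e_1,\dots,e_q$ and numbers $r_i\in\{1,\dots,n\}$, $d_i\in\{1,\dots,n,\infty\}$ such that, for all $j$,
$$
\mathcal R_j=\operatorname{span}\{e_i:r_i\le j\},\qquad
\mathcal G_j=\operatorname{span}\{e_i:d_i\le j\}.
$$
The pairs $(r_i,d_i)$ are the *paired relative degrees* of $\Sigma$.

Up to order, the pairs are determined by the numbers $\dim(\mathcal R_j\cap\mathcal G_l)$. Define
$$
\eta_i(E)=\begin{cases}
0,& r_i<d_i,\\
e^{-E},& r_i=d_i,\\
E^{-\frac{2d_i-1}{4(r_i-d_i)}},& r_i>d_i,
\end{cases}
\qquad
\Theta(\varepsilon,E)=\prod_{i=1}^q\max\Big\{1,\frac{\eta_i(E)}{\varepsilon}\Big\}.
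$$

**Theorem 3.2.** *There is $c\ge1$ such that, for all $\varepsilon\in(0,1]$ and $E\ge c$,*
$$
c^{-1}\,\Theta(\varepsilon,cE)\le N(\varepsilon,E)\le N_{\rm lin}(\varepsilon,E)\le c\,\Theta(\varepsilon,E/c).
$$
*The lower bound also holds for $\exp H(\hat\xi(k+1)\mid\mathcal F_{k\tau})$, at every step of every $(\varepsilon,E)$-abstraction. If $\eta_i(E/c)\le\varepsilon/c$ for all $i$, then $N_{\rm lin}(\varepsilon,E)=1$.*

Up to constants, $\eta_i$ is the width of the noise that survives in direction $i$, and the abstraction has to grid this width. Two regimes follow immediately.

**Corollary 3.3.** *For fixed $E\ge c$, one has $N(\varepsilon,E)\asymp\varepsilon^{-\#\{i:\,r_i\ge d_i\}}$. For every $a>0$,*
$$
N(\varepsilon,\varepsilon^{-a})\asymp\varepsilon^{-\mathsf d(a)},\qquad
\mathsf d(a)=\sum_{i:\,r_i>d_i}\Big(1-a\,\frac{2d_i-1}{4(r_i-d_i)}\Big)^+ .
$$

**Remark 3.4.** Suppose the abstract noise is drawn at time $k\tau$, independently of $\mathbb W$. It can then be included in $\mathcal F_{k\tau}$, which makes the conditional entropy zero. The proof of the entropy bound uses only conditions 2 and 3, so $\eta_i(cE)\le c\varepsilon$ for all $i$. Up to constants, this is the condition under which a deterministic abstraction exists. Thus independent randomness does not help, in agreement with [NZ20]. Randomness coupled to the plant, by contrast, allows arbitrary precision at bounded energy.

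## 4. Exact Tradeoff and Compositional Abstractions

### 4.1. Systems with a Uniform Relative Degree

When $r_i=d_i$, the constant multiplying $E$ in Theorem 3.2 sits in an exponent. We now determine it for a class that contains every system with $CB$ of rank $q$.

**Assumption 4.1.** For some $r\ge1$, one has $CA^jB=0$ and $CA^jG=0$ for $0\le j<r-1$, and $B_0:=CA^{r-1}B$ has rank $q$.

Put $G_0=CA^{r-1}G$, and let $\theta_1,\dots,\theta_q\ge0$ be the eigenvalues of $(B_0B_0^T)^{-1}G_0G_0^T$. Define
$$
F(L,E)=\min\Big\{\sum_ih_i:\ 0\le h_i\le L,\ \ 2\sum_i\theta_i(L-h_i)\le E\Big\}.\tag{4.1}
$$

**Theorem 4.2.** *Under Assumption 4.1, there is $c$ such that, for all $\varepsilon\in(0,1]$ and $E\ge c$,*
$$
c^{-1}e^{F(L,E)}\le N(\varepsilon,E)\le N_{\rm lin}(\varepsilon,E)\le c\,e^{F(L,E)} .
$$

Reducing the logarithm of the branching by one in direction $i$ thus costs energy $2\theta_i$. An optimal design spends its budget in increasing order of $\theta_i$ and grids what remains.

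### 4.2. Interconnected Systems

Consider subsystems
$$
d\xi_l=(A_l\xi_l+B_l\nu_l+D_lw_l+\mathbf b_l)\,dt+G_l\,d\mathbb W^l,\qquad \zeta_l=C_l\xi_l,\qquad l=1,\dots,J,
$$
interconnected through $[w_1;\dots;w_J]=M[\xi_1;\dots;\xi_J]$.

**Theorem 4.3.** *Suppose that the Brownian motions $\mathbb W^l$ are independent, that $D_l=B_lH_l$ for some matrices $H_l$, and that every subsystem satisfies Assumptions 2.1 and 4.1 with the same $r$. Then, for every $M$, Theorem 4.2 applies to the interconnection, and its numbers $\theta_i$ are those of the subsystems. The upper bound is attained by a product of local target MDPs, with linear interfaces that use only the local abstract action and the histories of $\xi_l$ and $w_l$.*

The matching condition is the one used in [NZ20]. Under these hypotheses, monolithic abstractions with centralized nonlinear interfaces gain at most a constant factor. That factor may depend on $J$ and $M$, but $F$ does not depend on $M$.

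## 5. Nonlinear Interfaces for a Class of Systems

Let $\Sigma_{q,m}$ consist of $q$ chains of integrators of different lengths. Each has its own input, and all are driven by one scalar Brownian motion. For $j=0,\dots,q-1$,
$$
dx_{j,0}=\nu_j\,dt+d\mathbb W,\qquad dx_{j,l}=l\,x_{j,l-1}\,dt\quad(1\le l\le m+j),\qquad \zeta_j=x_{j,m+j}.
$$
Take $\tau=1$. Assumption 2.1 holds, and $r_j=d_j=m+j+1$.

**Theorem 5.1.** *Let $q\ge2$, $\delta\in(0,1)$ and $\beta=\delta/(9q^2)$. For every sufficiently large $m$, the system $\Sigma_{q,m}$ satisfies, for all sufficiently small $\varepsilon$,*
$$
\varepsilon^{-1+\delta}\le N(\varepsilon,\beta L)\le\varepsilon^{-1-\delta},\qquad
N_{\rm lin}(\varepsilon,\beta L)\ge\varepsilon^{-q+\delta}.
$$

Since order $\varepsilon^{-q}$ successors suffice at bounded energy, linear interfaces gain almost nothing from this budget. A nonlinear interface removes almost $q-1$ dimensions with it.

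**Remark 5.2.** The idea is as follows. When time $s$ remains and $m$ is large, the future noise barely changes $\zeta_j-s^j\zeta_0$. Rounding the prediction of this combination to a fine lattice is cheap, and the rounding survives until the sampling instant. Repeating it at many scales confines the output near a thin set that is almost a graph over $\zeta_0$. The slope $s^j$ changes with the scale, so a Gaussian law cannot imitate this.

## 6. Case Study

**A circular building.** Consider the ring of $n$ rooms in [NZ20], with the bilinear heater term omitted so that the model is affine:
$$
dT_i=\big(-0.105\,T_i+0.05(T_{i-1}+T_{i+1})+0.5\,\nu_i-0.005\big)dt+0.5\,d\mathbb W^i .
$$
Here $C=I$ and $\tau=0.1$. Theorem 4.3 applies with all $\theta_i=1$ and gives
$$
\big|\log N(\varepsilon,E)-(nL-E/2)^+\big|\le c.
$$
The lower bound can be made explicit and independent of $n$. For mean-square error $\psi$ and energy $E_1$ per room, the Appendix shows that
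$$
\frac1n\log N+\frac{E_1}2\ \ge\ \frac12\log\frac{0.0244}{\psi}-\frac12 .\tag{6.1}
$$
At the value $\psi=1.17\times10^{-10}$ reported in [NZ20], the right-hand side exceeds $9.07$. A deterministic abstraction therefore needs $E_1>18$, that is, a root-mean-square input above $13$. If $|\nu_i|\le1$, every abstraction has branching at least $e^{9n}$.

**Remark 6.1.** We do not rely on the formula for $\psi$ in [NZ20, Remark 5.6]. For $d\xi=-\frac{\tilde\kappa}2\xi\,dt+d\mathbb W$ with $\xi(0)=0$, it gives $\tau e^{-\tilde\kappa\tau}$. The actual value $\mathbb E\,\xi(\tau)^2=(1-e^{-\tilde\kappa\tau})/\tilde\kappa$ is larger.

**A corridor.** Now take five rooms in a row, so that $A$ is tridiagonal with nonzero off-diagonal entries, and let $C=I$. Only room 1 is heated and only room 5 is disturbed. The pairs are $(1,5),(2,4),(3,3),(4,2),(5,1)$.

At a fixed, sufficiently large energy, $N\asymp\varepsilon^{-3}$, although the noise reaches all five rooms. A sufficiently large multiple of $\log(1/\varepsilon)$ lowers the exponent to $2$. At $E=\varepsilon^{-a}$ the exponent is $(1-3a/8)^++(1-a/16)^+$. A deterministic abstraction requires energy of order $\varepsilon^{-16}$.

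## 7. Discussion

For controllable affine systems with additive noise, paired relative degrees determine the tradeoff between branching, precision and energy, up to constants. Under a uniform relative degree the exchange rate is explicit, and linear interfaces attain it. The exact exponent at logarithmic energy remains open for general systems. Theorem 5.1 shows that it cannot be found by optimizing over linear interfaces. Our constructions use continuous state measurements, bound the input only in expected energy, and control the error only at sampling instants.

## 8. Appendix

We shift the period under study to $[0,\tau]$ and use the remaining time $s=\tau-t$. Write $\bar u(s)=u(\tau-s)$ and $\bar{\mathcal F}_s=\mathcal F_{\tau-s}$. For deterministic $\phi$, write
$$
\int_a^b\phi\,d\overline{\mathbb W}:=\int_{\tau-b}^{\tau-a}\phi(\tau-t)\,d\mathbb W_t .
$$
Set
$$
f(s)=Ce^{As}B,\quad g(s)=Ce^{As}G,\quad R(s)=\int_0^sff^T,\quad V(s)=\int_0^sgg^T .
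$$
A subscript $i$ or $I$ selects rows, and $V_I$ is the corresponding principal submatrix. The output at the end of the period is
$$
Y=Z+\int_0^\tau f\bar\nu\,ds+\int_0^\tau g\,d\overline{\mathbb W},\tag{8.1}
$$
where $Z$ is $\mathcal F_0$-measurable.

Let $\hat Y$ be the next abstract output and put $H=H(\hat Y\mid\mathcal F_0)$. This is at most the conditional entropy of the next abstract state, which is at most the logarithm of the branching. A linear change of output coordinates changes errors by a bounded factor, which we absorb into $c$.

### 8.1. Auxiliary Results

**Lemma 8.1.** *In the basis of Definition 3.1, for $0<s\le\tau$,*
$$
\|f_i(s)\|\le cs^{r_i-1},\qquad R(s)\succeq c^{-1}\operatorname{diag}(s^{2r_i-1}).
$$
*If $d_i=\infty$, then $g_i\equiv0$. For $i\in I\subseteq\{i:d_i<\infty\}$,*
$$
\|g_i(s)\|\le cs^{d_i-1},\qquad V_I(s)\succeq c^{-1}\operatorname{diag}(s^{2d_i-1})_{i\in I}.\tag{8.2}
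$$

*Proof.* Row $i$ of $CA^{j-1}G$ vanishes for $j<d_i$. This gives the statements about $g_i$.

Let $\gamma_i$ be row $i$ of $CA^{d_i-1}G$. The rows $\gamma_i$ with $d_i=j$ are linearly independent, because $CA^{j-1}G$ maps onto $\mathcal G_j/\mathcal G_{j-1}$. As $s\to0$, the functions $x\mapsto s^{1-d_i}g_i(sx)$ therefore converge uniformly on $[0,1]$ to the linearly independent functions $x^{d_i-1}\gamma_i/(d_i-1)!$.

Their Gram matrix in $L^2(0,1)$ is $\operatorname{diag}(s^{1/2-d_i})V_I(s)\operatorname{diag}(s^{1/2-d_i})$, which thus has a positive definite limit. This proves (8.2) for small $s$, and monotonicity of $V_I$ extends it to $(0,\tau]$. The proof for $f$ and $R$ is identical. ∎

The next lemma combines Shannon's lower bound with a change of measure.

**Lemma 8.2.** *Let $Y,\hat Y$ be random vectors in $\mathbb R^p$, with $\hat Y$ finite-valued. Let $\mathbb Q$ be a probability measure equivalent to $\mathbb P$. Suppose that*
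$$
\mathbb E_{\mathbb Q}\,\phi(Y)\le\varrho\,\mathbb E_{\mathbb Q}\int\phi(z)\,dz\tag{8.3}
$$
*for all nonnegative $\mathcal F_0\otimes\mathcal B(\mathbb R^p)$-measurable $\phi$. Then, for every $\lambda>0$,*
$$
H(\hat Y\mid\mathcal F_0)\ge-\frac p2\log(\pi\lambda)-\log\varrho-\mathbb E\log\frac{d\mathbb P}{d\mathbb Q}-\frac{\mathbb E\|Y-\hat Y\|^2}{\lambda}.
$$

*Proof.* Take $\phi(z)=\sum_y\mathbb P(\hat Y=y\mid\mathcal F_0)\,e^{-\|z-y\|^2/\lambda}$, whose integral is $(\pi\lambda)^{p/2}$. Keeping only the term $y=\hat Y$ gives
$$
\mathbb E\log\phi(Y)\ge-H(\hat Y\mid\mathcal F_0)-\lambda^{-1}\mathbb E\|Y-\hat Y\|^2 .
$$
Jensen's inequality gives $\mathbb E\log\phi(Y)\le\mathbb E\log(d\mathbb P/d\mathbb Q)+\log\mathbb E_{\mathbb Q}\phi(Y)$. Now apply (8.3). ∎

We apply it with a different time window for each coordinate.

**Lemma 8.3.** *Let $Y$ be given by (8.1), with $\mathbb E\|Y-\hat Y\|^2\le c\varepsilon^2$. Suppose the matrix inequality in (8.2) holds for an index set $I$, and let $s_i\in(0,\tau]$ for $i\in I$. Let $v$ be progressively measurable, with finite expected energy, and suppose that*
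$$
\int_0^{s_i}(f_i\bar\nu-g_i\bar v)\,ds\quad\text{is $\bar{\mathcal F}_{s_i}$-measurable for every }i\in I.\tag{8.4}
$$
*Then*
$$
H\ge\sum_{i\in I}\Big(L+\big(d_i-\tfrac12\big)\log s_i\Big)-\frac12\mathbb E\int_0^\tau\|v\|^2dt-c .
$$

*Proof.* Relabel so that $I=\{1,\dots,p\}$ and $s_1\ge\dots\ge s_p$. Put $\mathbb W'_t=\mathbb W_t+\int_0^tv$. By (8.4),
$$
Y_i=Z_i'+\int_{\tau-s_i}^\tau g_i(\tau-t)\,d\mathbb W'_t\tag{8.5}
$$
for some $\bar{\mathcal F}_{s_i}$-measurable $Z'_i$.

Stop $v$ when $\int\|v\|^2$ reaches a large constant, and redefine $Y_I$ by (8.5) with the same $Z_i'$. This changes $Y_I$ arbitrarily little in $L^2$ and does not increase the energy. We may therefore assume that $\int\|v\|^2$ is bounded. Girsanov's theorem then gives an equivalent measure $\mathbb Q$ under which $\mathbb W'$ is an $(\mathcal F_t)$-Brownian motion, with
$$
\mathbb E\log\frac{d\mathbb P}{d\mathbb Q}=\frac12\mathbb E\int_0^\tau\|v\|^2dt .
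$$

Under $\mathbb Q$ and given $\bar{\mathcal F}_{s_j}$, the vector $(Y_1,\dots,Y_j)$ is Gaussian with covariance $V_{\{1,\dots,j\}}(s_j)$. By (8.2), the conditional variance of its last coordinate given the others is at least $c^{-1}s_j^{2d_j-1}$. Hence, for nonnegative $\mathcal F_0$-measurable random functions $\phi$,
$$
\mathbb E_{\mathbb Q}\,\phi(Y_1,\dots,Y_j)\le c\,s_j^{1/2-d_j}\,\mathbb E_{\mathbb Q}\int\phi(Y_1,\dots,Y_{j-1},z)\,dz .
$$
Iterating from $j=p$ to $j=1$ gives (8.3) with $\varrho=c\prod_is_i^{1/2-d_i}$. Apply Lemma 8.2 to $Y_I$ and $\hat Y_I$ with $\lambda=\varepsilon^2$. ∎

The remaining two lemmas are used for the constructions.

**Lemma 8.4.** *Let $u$ be a causal functional of $G\mathbb W$ on $[0,\tau]$. Put*
$$
E_u=\mathbb E\int_0^\tau\|u\|^2dt,\qquad \Gamma=\int_0^\tau(\mathbb E\|u\|^2)^{1/2}dt,\qquad X=\int_0^\tau e^{As}B\bar u\,ds+\int_0^\tau e^{As}G\,d\overline{\mathbb W}.
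$$
*Suppose a measurable map $\mathsf Q$ with at most $N$ values satisfies $\mathbb E\|CX-\mathsf Q(CX)\|^2\le\varepsilon^2$. Then, for every target set $\mathcal A$, the target MDP with $\varsigma=\mathsf Q(CX)$ is an $(\varepsilon,E_u+c(1+\Gamma)^2)$-abstraction with branching at most $N$. Moreover, $\sup_t\mathbb E\|\xi(t)\|^2\le c(1+\Gamma)^2$. The interface is linear if $u$ is.*

*Proof.* Let $a$ be the action in period $k$. Let $\nu^{\rm ff}$ be the minimum-energy input that steers the noise-free system from $\xi(k\tau)$ to $a$ in time $\tau$. By controllability, $\|\nu^{\rm ff}(t)\|\le c(1+\|\xi(k\tau)\|)$.

Apply $\nu=\nu^{\rm ff}+u^{(k)}$, where $u^{(k)}$ is $u$ evaluated on the noise increments of this period. These increments are available from $G\,d\mathbb W=d\xi-(A\xi+B\nu+\mathbf b)dt$. Then $\xi((k+1)\tau)=a+X^{(k)}$, where $X^{(k)}$ is a copy of $X$ independent of $\mathcal F_{k\tau}$. Setting $\hat\xi(k+1)=(a,\mathsf Q(CX^{(k)}))$ gives conditions 1 and 2.

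Minkowski's inequality gives $\mathbb E\|X\|^2\le c(1+\Gamma)^2$. The same bound follows for $\nu^{\rm ff}(t)$ and $\xi(t)$, uniformly in $t$. Expanding $\|\nu^{\rm ff}+u^{(k)}\|^2$ and applying Cauchy–Schwarz at each $t$ gives the energy bound. ∎

**Lemma 8.5.** *Let $s_1,\dots,s_q\in[0,\tau]$, and let $P(s)$ be the coordinate projection onto $\{i:s>s_i\}$. Define the linear input*
$$
\bar u(x)=-f(x)^T\int_x^\tau R(s)^{-1}P(s)g(s)\,d\overline{\mathbb W}_s .
$$
*Then $E_u=\int_0^\tau\operatorname{tr}(g^TPR^{-1}Pg)\,ds$. If this is finite, then $(CX)_i=\int_0^{s_i}g_i\,d\overline{\mathbb W}$, and Lemma 8.4 applies with*
$$
N=\prod_i\max\big\{1,\lceil c\,V_{ii}(s_i)^{1/2}/\varepsilon\rceil\big\}.
$$

*Proof.* The energy formula follows from Itô's isometry and $\int_0^sff^T=R(s)$. When the energy is finite, the stochastic Fubini theorem gives $\int f\bar u\,dx=-\int Pg\,d\overline{\mathbb W}$. This proves the formula for $CX$.

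For every $N_i\ge1$, a scalar Gaussian with standard deviation $\sigma$ has an $N_i$-point quantizer with root-mean-square error at most $c\sigma/N_i$ (Pierce's lemma; see [GL00, Section 6]). Quantize each coordinate separately. ∎

### 8.2. Proof of Theorem 3.2

We work in the basis of Definition 3.1.

*Upper bound.* For $E'\ge1$, choose
$$
s_i=\begin{cases}0,&r_i<d_i,\\ \tau e^{-2E'},&r_i=d_i,\\ \tau (E')^{-1/(2(r_i-d_i))},&r_i>d_i.\end{cases}
$$
Lemmas 8.1 and 8.5 give
$$
E_u\le c\sum_{i:\,d_i<\infty}\int_{s_i}^\tau s^{2(d_i-r_i)-1}ds\le cE',\qquad V_{ii}(s_i)^{1/2}\le c\,\eta_i(E').
$$
Since $\Gamma^2\le\tau E_u$, Lemma 8.4 yields an abstraction with energy at most $cE'$ and branching at most $c\,\Theta(\varepsilon,E')$. The branching is one if all $\eta_i(E')\le\varepsilon/c$. Take $E'=E/c$.

*Lower bound.* Let $E\ge1$ and $I\subseteq\{i:r_i\ge d_i\}$. For $i\in I$, put $s_i=\tau$ if $r_i=d_i$, and $s_i=\tau E^{-1/(2(r_i-d_i))}$ otherwise. Let $\Pi(s)$ project onto $\{i\in I:s\le s_i\}$. We reproduce the effect of the input in these windows by a later drift in the noise:
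$$
\bar v(x)=g_I(x)^T\int_x^\tau V_I(s)^{-1}\Pi(s)f_I(s)\bar\nu(s)\,ds .
$$
The process $v$ is progressively measurable, since $s\ge x$ corresponds to the past.

Let $\Lambda_s=\operatorname{diag}(s^{d_i-1/2})_{i\in I}$ and $\chi=\max_{i\in I}s_i^{r_i-d_i}$. For $x\le s$, Lemma 8.1 gives
$$
\|\Lambda_s^{-1}g_I(x)\|\le cs^{-1/2},\qquad \|\Lambda_sV_I(s)^{-1}\Lambda_s\|\le c,\qquad \|\Lambda_s^{-1}\Pi(s)f_I(s)\|\le c\chi s^{-1/2}.
$$
Thus $\|\bar v(x)\|\le c\chi\int_x^\tau\|\bar\nu(s)\|\,ds/s$. Hardy's inequality, $\int_0^\infty\big(\int_x^\infty\phi(s)\,ds/s\big)^2dx\le4\int_0^\infty\phi^2$, implies
$$
\mathbb E\int_0^\tau\|v\|^2dt\le c\chi^2E\le c+cE\cdot\#\{i\in I:r_i=d_i\}.
$$
By Fubini's theorem, $\int_0^\tau g_i\bar v=\int_0^{s_i}f_i\bar\nu$ for $i\in I$. The integral in (8.4) therefore equals $\int_{s_i}^\tau g_i\bar v$, which is $\bar{\mathcal F}_{s_i}$-measurable. Lemma 8.3 gives
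$$
H\ge\sum_{i\in I}\log\frac{\eta_i(cE)}{\varepsilon}-c .
$$
There are finitely many sets $I$, so one constant works for all of them. Maximizing over $I$, including the empty set, gives $H\ge\log\Theta(\varepsilon,cE)-c$. ∎

### 8.3. Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* By simultaneous diagonalization, choose output coordinates in which
$$
f(s)=s^{r-1}(\tilde B+O(s)),\quad g(s)=s^{r-1}(\tilde G+O(s)),\quad \tilde B\tilde B^T=I,\quad \tilde G\tilde G^T=\operatorname{diag}(\theta_i).
$$
Problem (4.1) is solved by spending energy in increasing order of $\theta_i$. Hence $F(L,\cdot)$ is continuous and piecewise linear. Wherever it is positive, its slopes belong to $\{-1/(2\theta_i):\theta_i>0\}$.

*Upper bound.* Let $(h_i)$ be optimal for a budget $E'\ge0$. Use Lemma 8.5 with $s_i=\tau\exp\big(-(L-h_i)/(r-\frac12)\big)$. Since $R(s)^{-1}=(2r-1)s^{1-2r}(I+O(s))$,
$$
E_u\le(2r-1)\sum_i\theta_i\log\frac\tau{s_i}+c=2\sum_i\theta_i(L-h_i)+c\le E'+c .
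$$
Also $\mathbb E\|\bar u(x)\|^2\le cx^{2r-2}\int_x^\tau s^{-2r}ds\le c/x$, so $\Gamma\le c$. Finally, $V_{ii}(s_i)^{1/2}\le c\varepsilon e^{h_i}$.

Lemma 8.4 gives energy at most $E'+c_0$, for a constant $c_0$, and branching at most $ce^{F(L,E')}$. Take $E'=E-c_0$ and use $F(L,E-c_0)\le F(L,E)+c$.

*Lower bound.* We may assume $F(L,E)>0$. Choose $s_0\le\min\{1,\tau\}$ so small that $g_I(x)$ has full row rank for all $0<x\le s_0$ and all $I\subseteq\{i:\theta_i>0\}$. For $s\le s_0$, define
$$
\bar v(x)=g_I^T(g_Ig_I^T)^{-1}f_I\,\bar\nu(x)\quad(x\le s),\qquad \bar v(x)=0\quad(x>s),
$$
where the matrices are evaluated at $x$. With all $s_i=s$, the integrals in (8.4) vanish. Moreover,
$$
\|\bar v(x)\|^2\le\sum_{i\in I}\frac{(\tilde B_i\bar\nu(x))^2}{\theta_i}+c_1x\|\bar\nu(x)\|^2,
$$
and the same $c_1$ remains valid if $s_0$ is decreased.

Put $w(x)=\mathbb E\|\bar\nu(x)\|^2$ and $E_i(s)=\mathbb E\int_0^s(\tilde B_i\bar\nu)^2dx$. The rows $\tilde B_i$ are orthonormal, so $\sum_iE_i(s)\le E-\int_s^{s_0}w$. Inequality (8.2) holds with $d_i=r$. Applying Lemma 8.3 and maximizing over $I$ gives
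$$
H\ge\sum_{\theta_i>0}\Big(L-\frac{E_i(s)}{2\theta_i}\Big)^+-c_1\int_0^{s_0}xw(x)\,dx-c(1+|\log s|).
$$
The summands, together with $h_i=0$ for $\theta_i=0$, are feasible in (4.1) for the budget $E-\int_s^{s_0}w$. The bound on the slopes of $F$ therefore gives
$$
H\ge F(L,E)+\frac1{2\theta_{\max}}\int_s^{s_0}w-c_1\int_0^{s_0}xw(x)\,dx-c(1+|\log s|).
$$
Average over $s$ uniformly in $(0,s_0)$. The second term becomes $(2\theta_{\max}s_0)^{-1}\int_0^{s_0}xw(x)\,dx$. It dominates the third term once $s_0\le1/(2\theta_{\max}c_1)$. Since $|\log s|$ is integrable, $H\ge F(L,E)-c$. ∎

*Proof of Theorem 4.3.* Let $A,B,C,G,\mathsf H$ be the block-diagonal matrices formed from $A_l,B_l,C_l,G_l,H_l$. The interconnection has drift matrix $A+B\mathsf HM$, so it is controllable. Also $C(A+B\mathsf HM)^j=CA^j$ for $j\le r-1$. Assumption 4.1 therefore holds, with block-diagonal $B_0$ and $G_0$ that do not depend on $M$.

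Carry out the preceding construction for the uncoupled system, with a block-diagonal change of coordinates and a product target set. The inputs and quantizers are then local. The noises are independent, so the MDP is a product.

Now add $-H_lw_l(t)$ to the $l$th input. The interconnection follows the trajectory of the uncoupled system. By Lemma 8.4, the added term has uniformly bounded second moments. The original input satisfies $\int(\mathbb E\|\nu\|^2)^{1/2}dt\le c$ on each period, so the energy increases by at most $c$. This increase is absorbed into $c_0$. ∎

### 8.4. Proof of Theorem 5.1

Assume $m\ge q$. Here $f(s)=\operatorname{diag}(s^{m+j})$ and $g(s)=(s^{m+j})_{j=0}^{q-1}$. Constants $c$ may depend on $q$, $\delta$ and $m$.

Lemma 8.3, with $I=\{0\}$, the whole period as window, and $v=\nu_0$, gives $H\ge L-\beta L/2-c$. This proves the lower bound on $N$.

**Step 1: linear interfaces.** For a linear interface,
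$$
Y=Z'+\int_0^1(g+\gamma)\,d\overline{\mathbb W},\qquad \gamma(s)=\int_0^sf(x)\bar K(x,s)\,dx,
$$
where $Z'$ is $\mathcal F_0$-measurable and the deterministic kernel satisfies $\int_0^1\!\int_0^s\|\bar K\|^2dx\,ds\le E$.

Fix a unit vector $a\in\mathbb R^q$. Put $p(s)=\sum_ja_js^{m+j}$ and $\mu(s)=\max_j|a_j|s^{m+j}$. Since $a^TR(s)a\le qs\mu(s)^2/(2m+1)$, Cauchy–Schwarz gives
$$
\int_0^1\frac{(a^T\gamma)^2}{s\mu^2}\,ds\le\frac{qE}{2m+1}.\tag{8.6}
$$
The conditional variance of $a^TY$ is $\sigma^2=\int_0^1(p+a^T\gamma)^2ds$. Suppose $\sigma^2\le e^{-(4m+2)T}$ for some $T\ge0$. As $s\mu^2\ge s^{4m+2}/q$,
$$
\int_{e^{-T}}^1\frac{(p+a^T\gamma)^2}{s\mu^2}\,ds\le q.\tag{8.7}
$$
We have $|p|\ge\mu/2$ unless two nonzero monomials of $p$ have absolute ratio in $[1/(2q),2q]$. For each pair, this occurs on a set of $ds/s$-measure at most $2\log(2q)$. Combining this with (8.6) and (8.7),
$$
\frac{T-q^2\log(2q)}4\le\int_{e^{-T}}^1\frac{p^2}{s\mu^2}\,ds\le2q+\frac{2qE}{2m+1}.
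$$
Hence $(4m+2)T\le16qE+c$. It follows that $\sigma^2\ge c^{-1}e^{-16qE}$, uniformly in $a$.

The conditional Gaussian density of $Y$ is therefore at most $ce^{8q^2E}$. Lemma 8.2 with $\mathbb Q=\mathbb P$, $\lambda=\varepsilon^2$ and $E=\beta L$ gives
$$
H\ge qL-8q^2E-c=\big(q-\tfrac89\delta\big)L-c .
$$
This proves the bound on $N_{\rm lin}$.

**Step 2: the rounding interface.** Choose $D\ge2$ with $q\log256/\log D\le\delta/2$, and set $s_k=D^{-k/m}$ for $k\ge0$. Let $u_0=0$. We construct $u_j$ for each $j\ge1$, suppressing $j$ from the notation where possible. Put
$$
\Delta_k=s_k^{m+j+1/2}/m,\qquad p_k(s)=s^m(s^j-s_k^j).
$$
Then $D^{-2}\le\Delta_{k+1}/\Delta_k\le D^{-1}$. Let $K$ be the largest integer with $\Delta_K\ge\varepsilon$, which is positive for small $\varepsilon$. We have
$$
\Delta_K\le D^2\varepsilon,\qquad K\le L/\log D,\qquad D^{-2K}\le c\varepsilon.\tag{8.8}
$$

For $k=0,\dots,K-1$, choose by rounding an $\bar{\mathcal F}_{s_k}$-measurable $\rho_k$ with $|\rho_k|\le\Delta_k/2$ and
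$$
\int_{s_k}^1p_k\,d\overline{\mathbb W}+\rho_0+\dots+\rho_k\in\Delta_k\mathbb Z.\tag{8.9}
$$
On $(s_{k+1},s_k]$, apply
$$
\bar u_j(s)=\rho_k\,s^{m+j}\Big/\int_{s_{k+1}}^{s_k}x^{2m+2j}dx ,
$$
and set $\bar u_j=0$ on $[0,s_K]$. Stage $k$ shifts the $j$th terminal output by $\rho_k$. Its energy is at most
$$
\frac{2m+2j+1}{4m^2(1-D^{-2})}\le\frac2m .
$$
Consequently, for large $m$,
$$
E_u\le\frac{2qL}{m\log D}\le\frac{\beta L}2,\qquad \Gamma\le q\sum_{k\ge0}\sqrt{2s_k/m}\le c.\tag{8.10}
$$

**Step 3: the output concentrates on a set $S$.** From now on let $Y=CX$, as in Lemma 8.4. Then
$$
Y_j-s_k^jY_0=\int_0^1p_k\,d\overline{\mathbb W}+\sum_{l<K}\rho_l .
$$
Define
$$
\ell_k(y)=\frac{\operatorname{dist}(y_j-s_k^jy_0,\Delta_k\mathbb Z)}{\Delta_{k+1}},\qquad \chi_k=\frac1{\Delta_{k+1}}\int_0^{s_k}p_k\,d\overline{\mathbb W}.
$$
By (8.9) and $\sum_{l>k}|\rho_l|\le\Delta_{k+1}$, we have $\ell_k(Y)\le1+|\chi_k|$.

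For $l\ge k$ and $s\in(s_{l+1},s_l]$,
$$
s_k^j-s^j\le s_k^j\,j\log(s_k/s)\le s_k^j\,q(l-k+1)\frac{\log D}m .
$$
Also $\|s^m\|_{L^2(0,s_l)}\le s_k^{m+1/2}D^{-(l-k)}/\sqrt m$. Therefore
$$
\frac{\|p_k\|_{L^2(s_{l+1},s_l)}}{\Delta_{k+1}}\le\omega\,(l-k+1)D^{-(l-k)},\qquad \omega:=\frac{qD^2\log D}{\sqrt m}.
$$
Since $\sum_{i\ge0}(i+1)D^{-i}\le4$, Young's convolution inequality gives, for every choice of signs,
$$
\operatorname{Var}\Big(\sum_{k<K}\pm\chi_k\Big)\le\omega^2\sum_{l\ge0}\Big(\sum_{k\le l,\,k<K}(l-k+1)D^{-(l-k)}\Big)^2\le16\omega^2K .
$$
These sums are centered Gaussians. A union bound over the signs and (8.8) give, for large $m$,
$$
\mathbb P\Big(\sum_{k<K}|\chi_k|>K\Big)\le2^Ke^{-K/(32\omega^2)}\le D^{-10K}\le c\varepsilon^5 .
$$
The conditions on $m$ here and in (8.10) depend only on $q$ and $\delta$. Fix such an $m$, and put
$$
S=\Big\{y:\ \|y\|_\infty\le L,\ \ \sum_{k<K}\ell_k(y)\le2K\ \text{ for every }j\ge1\Big\}.
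$$
In each coordinate, $Y$ differs by at most one from a Gaussian vector that does not depend on $\varepsilon$. Hence $\mathbb E\|Y\|^4\le c$ and $\mathbb P(Y\notin S)\le c\varepsilon^5$.

**Step 4: covering $S$.** Let $S'$ be the $\varepsilon/4$-neighborhood of $S$. Since $\Delta_{k+1}\ge\varepsilon$ for $k<K$, every $y\in S'$ satisfies $\|y\|_\infty\le L+1$ and $\sum_k\ell_k(y)\le3K$.

Fix $y_0$ and $j\ge1$. The positive integers $a_k=\lfloor\ell_k(y)\rfloor+1$ have sum at most $4K$. There are at most $\binom{4K}K\le16^K$ such sequences, and we fix one.

Let $z_k$ be a point of $s_k^jy_0+\Delta_k\mathbb Z$ nearest to $y_j$. There are at most $cL$ choices for $z_0$. Since $|z_{k+1}-z_k|\le(a_k+\frac12)\Delta_{k+1}$, there are at most $2a_k+2\le4a_k$ choices for $z_{k+1}$ given $z_k$. Given $z_{K-1}$, the coordinate $y_j$ lies in an interval of length $2a_{K-1}\Delta_K$.

By the arithmetic–geometric mean inequality, $\prod_k4a_k\le16^K$. Summing over the sequences, the possible values of $y_j$ have measure at most $cL\,256^K\Delta_K$. Using (8.8), multiplying over $j\ge1$ and integrating over $y_0$ gives
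$$
\operatorname{vol}(S')\le cL^q\varepsilon^{q-1-\delta/2}.
$$
A maximal $\varepsilon/2$-separated subset of $S$ therefore has at most $cL^q\varepsilon^{-1-\delta/2}$ points. Add the origin, and let $\mathsf Q$ be the nearest-point map. Then
$$
\mathbb E\|Y-\mathsf Q(Y)\|^2\le\frac{\varepsilon^2}4+\big(\mathbb E\|Y\|^4\,\mathbb P(Y\notin S)\big)^{1/2}\le\frac{\varepsilon^2}4+c\varepsilon^{5/2}.
$$
For small $\varepsilon$, this is at most $\varepsilon^2$, and $\mathsf Q$ has at most $\varepsilon^{-1-\delta}$ values. By Lemma 8.4 and (8.10), the resulting abstraction uses energy at most $\beta L/2+c\le\beta L$. ∎

### 8.5. Proof of (6.1)

The matrix $A$ is symmetric with eigenvalues at least $-0.205$. Thus
$$
V(0.1)\succeq\Big(0.25\int_0^{0.1}e^{-0.41s}ds\Big)I\succeq0.0244\,I.
$$
Since $B=G$, we may take $v=\nu$ in the proof of Lemma 8.3. Under $\mathbb Q$, the output is then conditionally Gaussian with covariance $V(0.1)$. Hence (8.3) holds with $\varrho=(2\pi\cdot0.0244)^{-n/2}$.

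Apply Lemma 8.2 with $\lambda=2\psi$, and let the stopping level of $v$ tend to infinity. The total error is at most $n\psi$ and the total energy is at most $nE_1$, so
$$
H\ge\frac n2\log\frac{0.0244}\psi-\frac{nE_1}2-\frac n2 .
$$
Since $H\le\log N$, this is (6.1). ∎
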